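# How Much Data Can an Optimizer Save? A Sharp Factor-of-Two Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining experiments suggest that Muon, Shampoo and SOAP leave the exponents of the Chinchilla law unchanged and multiply the token count by a factor $\rho_D$, with fitted values between 1.2 and 2.6. Classical theory instead predicts speedups that grow with the condition number. We bound $\rho_D$ on noisy quadratics in the small-batch limit, when every optimizer uses its best learning rate schedule. We prove that 1) at fixed model size, for every spectrum and target, the asymptotic multiplier over tuned Adam or SGD is at most **2** for SOAP, at most **4/3** for Shampoo, and at most **2** for Muon on layers with one-sided curvature. All three constants are sharp. Further, 2) at every model size and data budget, these optimizers reduce the excess loss by at most a universal factor, so they cannot improve a scaling exponent. Finally, 3) for power-law spectra we derive the shared-exponent law, with a closed-form $\rho_D$ that is below $e$ for whitening. The key fact is that SGD, with a time-changed schedule and one random learning rate multiplier, has exactly twice the expected variance of whitened SGD in every eigendirection.

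## 1. Introduction

Scaling laws predict the loss of a language model from its size $N$ and its number of training tokens $D$ (Hoffmann et al., 2022). Volkova et al. (2026) found that five optimizers are well described by a single law,

$$
L=\frac{A}{(\rho_N N)^{\alpha}}+\frac{B}{(\rho_D D)^{\beta}}+E, \tag{1}
$$

in which only $\rho_N$ and $\rho_D$ depend on the optimizer. Relative to AdamW they measure $\rho_N\approx1$. They measure $\rho_D$ between 1.16 and 1.55 for Shampoo, and between 1.41 and 2.57 for Muon, Scion and SOAP.

Their theory does not account for these numbers. It concerns noiseless quadratics, where a better optimizer changes the *exponent*, and it reaches (1) by assuming an additional transformation of the loss. Whitening replaces a condition number by its square root, so one might expect savings of many orders of magnitude. It is therefore unclear why the measured saving is close to two, and whether it should grow with scale.

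**Contribution.** We show that a factor of two is the exact worst-case value of whitening when the limiting resource is data rather than steps and the schedules are tuned. Our results concern the noisy quadratic model of Section 3.

- We construct a simulation of whitened SGD by plain SGD. It uses no information about the Hessian or the target, and it costs at most a factor of two in excess loss.
- We prove the sharp bounds $\rho_D\le2$ for SOAP and Muon, and $\rho_D\le4/3$ for Shampoo. We start from the nonlinear update rules, including momentum. The bound for Muon extends to descent in every unitarily invariant norm.
- We show that Muon, Shampoo and SOAP cannot improve a scaling exponent in this model. No power-law assumption is needed.
- Under power laws we obtain (1), with $\rho_N=1$ and an explicit $\rho_D$.

## 2. Background and Related Work

**Optimizers.** Adam (Kingma & Ba, 2015) normalizes gradient coordinates. Shampoo (Gupta et al., 2018) applies inverse fourth roots of row and column statistics, and SOAP (Vyas et al., 2025) runs Adam in their eigenbases. Muon (Jordan et al., 2024) and the spectral update of Scion (Pethick et al., 2025) use the polar factor of the momentum. Reported gains over AdamW include about $2\times$ (Liu et al., 2025) and $1.1$ to $1.4\times$ (K. Wen et al., 2025).

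**Preconditioning under Noise.** Zhang et al. (2019) studied fractional preconditioners in the noisy quadratic model that we use. Our small-batch scaling follows Li et al. (2017) and Malladi et al. (2022). Paquette et al. (2026) and Chen et al. (2026) identify regimes where Muon acts as a square-root preconditioner. The former compare it with SignSGD on power-law problems, at constant learning rate and without label noise. Xie (2026) splits Muon into a linear response and a Hermite remainder, and we use that decomposition. In particular models, Ramani & Jain (2026) report optimizer-dependent exponents, while Lee et al. (2026) find a shared one. We know of no earlier sharp bound on the gain over tuned SGD that holds for all spectra and targets.

**Optimal Schedules.** Pan et al. (2022) adapt the schedule to the spectrum. Bordelon & Mori (2026) and Li et al. (2026) solve the schedule problem for power laws, and G. Wen et al. (2026) obtain the optimal leading constant for SGD. Lemma 4.2 is the variational calculation behind this work, and we claim no novelty for it. Our subject is the comparison between optimizers.

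## 3. Setup

**Models.** The weights are a matrix $\theta\in\mathbb R^{n\times N}$. With $\delta=\theta-\theta^*$, the loss is

$$
L(\theta)=L_N^*+\tfrac12\langle\delta,H\delta\rangle,\qquad H\delta=C_{\rm out}\,\delta\,C_{\rm in},
$$

where $C_{\rm out}$ and $C_{\rm in}$ are arbitrary positive definite matrices. The term $L_N^*\ge E$ contains the irreducible and approximation errors. We call the layer *one-sided* if $C_{\rm out}=I$, as in multi-output least squares. The case $n=1$ allows every positive definite Hessian.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $H$. Let $s_i$ be $\lambda_i$ times the squared $i$-th eigencoordinate of the initial error $\delta_1\ne0$.

**Training setup.** We split $D$ tokens into $K$ batches of size $b=D/K$. A batch returns the gradient $H\delta_k+b^{-1/2}\xi_k$, with independent $\xi_k\sim\mathcal N(0,H)$. The noise covariance equals the Hessian, as it does at the optimum of a well-specified likelihood. A scalar noise level can be absorbed into the unit of $D$. After multiplying gradients by $\sqrt b$, the iteration is

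$$
g_k=\xi_k+\sqrt b\,H\delta_k,\qquad m_k=\sum_{j=0}^{k-1}c_j\,g_{k-j},\qquad \delta_{k+1}=\delta_k-\sqrt b\,\eta(kb)\,U_k. \tag{2}
$$

The schedule $\eta:[0,D]\to[0,\infty)$ is continuous. The momentum weights are fixed and satisfy $c_0>0$, $\sum c_j^2=1$ and $0\le c_j\le Cq^j$ for some $q<1$. Up to scaling, this covers no momentum, heavy-ball momentum and Nesterov momentum.

**Update rules.** Write $[X]_k$ for the average of $X_1,\dots,X_k$ with weights proportional to $e^{-(k-j)b/D_0}$. This is a bias-corrected moving average with a fixed memory of $D_0\in(0,\infty]$ tokens. Let $\epsilon>0$.

- *SGD:* $U_k=m_k$.
- *Adam:* $U_k=m_k/\sqrt{[g^2]_k+\epsilon}$, entrywise.
- *Shampoo:* $U_k=([gg^\top]_k+\epsilon)^{-1/4}\,m_k\,([g^\top g]_k+\epsilon)^{-1/4}$.
- *SOAP:* Adam's rule in the sorted eigenbases of $[gg^\top]$ and $[g^\top g]$. The bases are recomputed from past gradients with a period between $\sqrt K$ and $K$ in strict order of growth. Each $g_j$ is squared in the bases in force at step $j$.
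- *Norm descent:* $U_k=\nabla\|m_k\|$ for a unitarily invariant norm. The nuclear norm gives *Muon*, whose update is the polar factor of $m_k$.
- *Exact power $p\in(0,1]$:* $U_k=H^{p-1}m_k$. Here $p=1$ is SGD and $p=1/2$ is whitening.

Throughout, Muon and norm descent are considered on one-sided layers, of any shape.

**Tuned loss.** For an optimizer $o$, define

$$
\mathcal E_o(D)=\inf_\eta\ \lim_{K\to\infty}\mathbb E\langle\delta_{K+1},H\delta_{K+1}\rangle,\qquad L_o=L_N^*+\tfrac12\mathcal E_o .
$$

The limit describes batches dominated by noise, with no constraint on the number of steps. We write $\mathcal E_p$ for the exact power $p$. For Adam, the infimum also runs over $\epsilon$. For Shampoo on layers that are not one-sided, we let $\epsilon\downarrow0$ after $K\to\infty$. In all other cases $\epsilon$ is arbitrary.

## 4. The Direct Approach: Tuning Each Optimizer Separately

We first describe each optimizer by the rate $h_i$ at which it learns direction $i$, and by a noise multiplier $w_i$. All proofs are in Appendix A.

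**Proposition 4.1 (Effective rates).** *The limit in the definition of $\mathcal E_o$ exists. Put $\tau(t)=\int_t^D\eta$. For every optimizer above other than Adam, the limit equals*

$$
\sum_i\Big[\underbrace{s_i\,e^{-2h_i\tau(0)}}_{\text{bias}}+\underbrace{w_i\int_0^D h_i^2\,\eta(t)^2e^{-2h_i\tau(t)}\,dt}_{\text{variance}}\Big], \tag{3}
$$

*with $h_i>0$ and $w_i\ge1$. Except for norm descent, $w_i=1$. Up to a common factor, the exact power $p$ has $h_i=\lambda_i^p$.*

*Take $p=1/2$ for SOAP and Muon, and $p=3/4$ for Shampoo. Then*

$$
(\lambda_i/\lambda_j)^p\ \le\ h_i/h_j\ \le\ \lambda_i/\lambda_j\qquad\text{whenever }\lambda_i\ge\lambda_j. \tag{4}
$$

*The left inequality holds with $p=1/2$ for every norm descent. Moreover:*

1. *$\mathcal E_{\rm Adam}\le\mathcal E_{\rm SGD}$, with equality if $H$ has constant diagonal.*
2. *If $\mu=1-N/n>0$, then $\mathcal E_{1/2}(D/\mu)\le\mathcal E_{\rm Muon}(D)\le\mathcal E_{1/2}(\mu D)$.*

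A common factor in the rates is absorbed by $\eta$. The schedule in (3) can then be optimized exactly. Let $\varphi(u)=u^2e^{-2u}$ and

$$
\ell_o(T)=\int_0^T\Big(\sum_i w_i\,\varphi(h_it)\Big)^{1/2}\frac{dt}{t},\qquad \ell_o=\ell_o(\infty).
$$

**Lemma 4.2 (Optimal schedule).** *Whenever (3) holds,*

$$
\mathcal E_o(D)=\inf_{T\ge0}\Big[\sum_i s_ie^{-2h_iT}+\frac{\ell_o(T)^2}{D}\Big]. \tag{5}
$$

*In particular, $D\,\mathcal E_o(D)\to\ell_o^2$ as $D\to\infty$.*

**Discussion.** Formula (5) solves each problem separately, but it does not yet compare optimizers. Both $\ell_{\rm SGD}^2$ and $\ell_{\rm SOAP}^2$ can exceed the number of parameters by an arbitrarily large factor. Comparing each of them with the statistical optimum therefore gives no uniform bound on their ratio. We need to compare them directly.

## 5. Method: Simulating a Preconditioner with a Schedule

### 5.1 The Factor-of-Two Law

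Fix a reference optimizer, either SGD or Adam. At fixed model size, define

$$
\rho_D(o)=\limsup_{D\to\infty}\frac{\mathcal E_{\rm ref}(D)}{\mathcal E_o(D)}.
$$

Since $\mathcal E_o(D)\sim\ell_o^2/D$, this is the factor by which the reference must increase its data to match $o$.

**Theorem 5.1 (Sharp bounds on data efficiency).** *Let $o$ be SOAP or Muon with $p=1/2$, or Shampoo with $p=3/4$.*

**(a)** *For every spectrum and every target,*

$$
\rho_D(o)\le 1/p .
$$

*Every norm descent satisfies $\rho_D\le2$. Relative to SGD, SOAP and Shampoo also satisfy $\rho_D\ge1$.*

**(b)** *For every spectrum, every target and every budget $D>0$,*

$$
\mathcal E_{\rm ref}(D)\le p^{-2}\,\mathcal E_o(D),\qquad \mathcal E_{\rm ref}(D)\le p^{-1}\,\mathcal E_p(D).
$$

*The second inequality holds for all $p\in(0,1]$.*

**(c)** *For either reference, the supremum of $\rho_D$ over problems is exactly $2$ for Muon, $2$ for SOAP and $4/3$ for Shampoo. The constant $p^{-1}$ in (b) is also optimal.*

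Part (b) gives $L_{\rm Adam}-E\le4(L_o-E)$ along every sequence of models and budgets. Hence these optimizers cannot have a better exponent than tuned Adam in $N$, in $D$, or in the product $ND$.

### 5.2 The Simulation

The main step turns any schedule for the exact power $p$ into a schedule for SGD.

**Theorem 5.2 (Simulation).** *For each $p\in(0,1)$ there is a random variable $S>0$, whose law depends only on $p$, with the following property. Given a schedule $\eta$, run SGD with*

$$
\tilde\eta(t)=\frac Sp\,\tau(t)^{1/p-1}\,\eta(t). \tag{6}
$$

*Compare the terms of (3) for $(h_i,\eta)=(\lambda_i^p,\eta)$ and for $(\lambda_i,\tilde\eta)$. In every eigendirection, on average over $S$, SGD has exactly $1/p$ times the variance and at most $1/p$ times the bias.*

For example, whitening with linear decay is matched within a factor of two by SGD with cubic decay. Only the peak learning rate has to be tuned to the problem.

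Muon and the damped methods do not apply an exact power. We handle them with a monotonicity principle. Write $\ell[h]$ for the value of $\ell_o$ with rates $h$ and all $w_i=1$.

**Lemma 5.3 (Spreading the rates costs data).** *If $\tilde h_i$ and $h_i/\tilde h_i$ are both positive and non-increasing in $i$, then $\ell[\tilde h]\le\ell[h]$.*

Finally, a fixed preconditioner cannot evade these bounds by using large batches, provided its steps stay well inside the stable range.

**Proposition 5.4 (Finite batches).** *Run SGD without momentum, with a fixed preconditioner $P\succ0$ commuting with $H$. Let $h_i$ be the eigenvalues of $PH$. Use any deterministic batch sizes $b_k$ with sum $D$, and any step sizes $0\le\gamma_k\le\varepsilon/\max_ih_i$, where $\varepsilon<1$. Then the final value of $\mathbb E\langle\delta,H\delta\rangle$ is at least the value of (5), with $w_i=1$, at budget $D/(1-\varepsilon)^2$.*

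## 6. Theoretical Analysis of the Shared-Parameter Law

**Problem Setup.** At fixed $N$, the data exponent is eventually one. Fractional exponents appear when $N$ and $D$ grow together. Following Volkova et al. (2026), we truncate an infinite spectrum to its first $N$ directions. Take a one-sided layer in which each row has

$$
\lambda_i=i^{-a},\qquad s_i=i^{-1-\alpha},\qquad a>1,\quad\alpha>0 .
$$

The tuned loss per row is $L_o(N,D)=E+\frac12\sum_{i>N}s_i+\mathcal E_o(D)/(2n)$. Define

$$
\chi(r)=r\,\Gamma\!\Big(2-\frac1r\Big)\,\Gamma\!\Big(1+\frac\alpha r\Big)^{1/\alpha},\qquad r>\tfrac12 .
$$

**Theorem 6.1 (Shared exponents).** *Let $o$ be an exact power $p\in[1/2,1]$. This includes Shampoo ($p=3/4$) and SOAP ($p=1/2$) as $\epsilon\downarrow0$. Set*

$$
\beta=\frac{\alpha}{1+\alpha},\qquad A=\frac1{2\alpha},\qquad B=\frac{1+\alpha}{2\alpha}\chi(a)^\beta,\qquad \rho_D=\frac{\chi(a)}{\chi(pa)} .
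$$

*As $N,D\to\infty$, the ratio*

$$
\frac{L_o(N,D)-E}{AN^{-\alpha}+B(\rho_DD)^{-\beta}}
$$

*has upper limit at most one and a positive lower limit. It tends to one if $N^{1+\alpha}/D$ tends to $0$ or to $\infty$. The same holds for Muon, with $p=1/2$, if $n/N\to\infty$. For $p=1/2$ we have $\rho_D<e$, for all $a$ and $\alpha$.*

**Optimizer-specific Parametrization.** The parameters $A,\alpha,B,\beta,E$ are shared by all these optimizers. We have $\rho_N=1$ because the approximation error of a quadratic does not depend on the optimizer. Adam corresponds to $p=1$ when $H$ has constant diagonal, and it is at least as good in any other basis.

The multiplier in Theorem 6.1 can exceed two. This is consistent with Theorem 5.1(a), since here the model grows with the data and the bias remains significant.

| | $a=1.5$ | $a=2$ | $a=3$ | Fitted, LLaMA | Fitted, OLMo |
|---|---|---|---|---|---|
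| Shampoo | 1.28 | 1.36 | 1.40 | $1.16\pm0.13$ | $1.55\pm0.48$ |
| Muon | 1.29 | 1.85 | 2.18 | $1.41\pm0.08$ | $2.08\pm0.08$ |
| SOAP | 1.29 | 1.85 | 2.18 | $1.75\pm0.13$ | $2.57\pm0.25$ |

*Table 1. The factor $\rho_D$ of Theorem 6.1 at $\alpha=1/2$, next to the fits of Volkova et al. (2026).*

**Discussion.** The theory reproduces the size of the fitted factors and places Shampoo below the other two methods. This agreement is suggestive only, since we have not measured $a$ and language models are not quadratic.

The small-batch limit also matters. With a limited number of steps, stability caps the total learning rate, and preconditioning can change exponents. For one-pass least squares at fixed label noise, this cap eventually binds for SGD when $a>1+\alpha$ (Bordelon & Mori, 2026; Li et al., 2026). Our theorems describe training in which it does not bind.

## 7. Conclusion

We asked how much data a matrix optimizer can save over a well-tuned baseline. On noisy quadratics with small batches and fixed model size, the largest possible asymptotic saving is a factor of two for Muon and SOAP, and four thirds for Shampoo. The reason is that a learning rate schedule can simulate a fractional preconditioner at constant cost. This explains how optimizers with very different condition numbers can share their scaling exponents.

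We did not determine whether $p^{-2}$ in Theorem 5.1(b) can be lowered to $p^{-1}$. Our results do not cover Muon with two-sided curvature, finite Newton–Schulz iterations, weight decay or iterate averaging.

## Appendix A. Deferred Proofs

Sections A.1 to A.4 take Proposition 4.1 as given. Sections A.5 and A.6 prove it, independently of the other results.

### A.1 Optimal schedules

**Proof of Lemma 4.2.** Fix $T=\tau(0)$. The total variance in (3) is

$$
\int_0^D\eta(t)^2\,\ell_o'(\tau(t))^2\,dt=\int_0^D\Big(\frac d{dt}\ell_o(\tau(t))\Big)^2dt\ \ge\ \frac{\ell_o(T)^2}{D},
$$

by Cauchy–Schwarz. Equality holds for $\tau(t)=\ell_o^{-1}\big((1-t/D)\ell_o(T)\big)$. This gives a continuous schedule because $\ell_o'>0$, which proves (5).

Letting $T\to\infty$ in (5) gives $D\mathcal E_o\le\ell_o^2$. Conversely, for each $T_0$,

$$
D\mathcal E_o(D)\ge\min\Big\{D\sum_is_ie^{-2h_iT_0},\ \ell_o(T_0)^2\Big\}.
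$$

Let $D\to\infty$ and then $T_0\to\infty$. ∎

**Proof of Proposition 5.4.** Step $k$ multiplies the expected error in direction $i$ by $(1-\gamma_kh_i)^2$ and adds $\gamma_k^2h_i^2/b_k$. Put $t_k=\sum_{j>k}\gamma_j/(1-\varepsilon)$. We have $1-y\ge e^{-y/(1-\varepsilon)}$ on $[0,\varepsilon]$. With Cauchy–Schwarz, this shows that the final error is at least

$$
\sum_is_ie^{-2h_it_0}+\sum_k\frac{\gamma_k^2\ell'(t_k)^2}{b_k}\ \ge\ \sum_is_ie^{-2h_it_0}+\frac1D\Big(\sum_k\gamma_k\ell'(t_k)\Big)^2 .
$$

Since $\ell$ is concave, $\gamma_k\ell'(t_k)\ge(1-\varepsilon)(\ell(t_{k-1})-\ell(t_k))$. So the last sum is at least $(1-\varepsilon)\ell(t_0)$. ∎

### A.2 Simulation and monotonicity

**Proof of Theorem 5.2.** Define

$$
G(u)=\int_u^\infty(v-u)\,4p\,v^{2p-2}e^{-2v^p}\,dv,\qquad u>0 .
$$

Then $G\ge0$, $G'\le0$ and $G(\infty)=0$. Substituting $y=v^p$ gives $G(0+)=\int_0^\infty4ye^{-2y}dy=1$. The function $G''(u)=4p\,u^{2p-2}e^{-2u^p}$ is a product of completely monotone functions. Hence $G$ is completely monotone, meaning that $(-1)^jG^{(j)}\ge0$ for all $j$.

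By Bernstein's theorem, a completely monotone function with $G(0+)=1$ is the Laplace transform of a probability measure on $[0,\infty)$ (Feller, 1971, XIII.4). So $G(u)=\mathbb Ee^{-2uS}$, and $S>0$ almost surely because $G(\infty)=0$. Differentiating twice gives

$$
\mathbb E\,\varphi(Su)=p\,\varphi(u^p). \tag{7}
$$

This identity is a form of the self-decomposability of log-gamma laws (Shanbhag & Sreehari, 1977). Next,

$$
(e^{-2u^p})''=\big(4p^2u^{2p-2}+2p(1-p)u^{p-2}\big)e^{-2u^p}\ \ge\ p\,G''(u).
$$

Integrating twice from infinity gives

$$
\mathbb E\,e^{-2Su}\le p^{-1}e^{-2u^p}. \tag{8}
$$

The schedule (6) is continuous, and $\tilde\tau(t)=\int_t^D\tilde\eta=S\tau(t)^{1/p}$. Inequality (8) at $u=\lambda_i\tau(0)^{1/p}$ is the claim about the bias.

Where $\tau=0$, both variance integrands vanish almost everywhere. Where $\tau>0$, the integrand for SGD is

$$
(\tilde\eta/\tilde\tau)^2\varphi(\lambda_i\tilde\tau)=p^{-2}(\eta/\tau)^2\,\varphi(S\lambda_i\tau^{1/p}).
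$$

By (7) its expectation is $p^{-1}(\eta/\tau)^2\varphi(\lambda_i^p\tau)$. This is $1/p$ times the integrand for the exact power. ∎

**Proof of Lemma 5.3.** The argument is a one-dimensional continuous expansion, in the spirit of the entropic Kneser–Poulsen inequalities of Aishwarya & Li (2024).

Put $v_i=\log(h_i/\tilde h_i)$. For $\sigma\in[0,1]$ and $x\in\mathbb R$, let

$$
u_i=\tilde h_i\,e^{\sigma v_i+x},\qquad F=\sum_i\varphi(u_i),\qquad \pi_i=\varphi(u_i)/F .
$$

Then $\int\sqrt F\,dx$ equals $\ell[\tilde h]$ at $\sigma=0$ and $\ell[h]$ at $\sigma=1$. From $u\varphi'(u)=2(1-u)\varphi(u)$ we get

$$
\partial_\sigma\sqrt F=\sqrt F\;\mathbb E_\pi[v(1-u)],
$$

$$
\partial_x\big(\sqrt F\,\mathbb E_\pi v\big)=\sqrt F\,\big(\mathbb E_\pi v\;\mathbb E_\pi[1-u]-2\operatorname{Cov}_\pi(v,u)\big).
$$

Subtracting,

$$
\partial_\sigma\sqrt F=\partial_x\big(\sqrt F\,\mathbb E_\pi v\big)+\sqrt F\,\operatorname{Cov}_\pi(v,u).
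$$

The covariance is nonnegative because $u_i$ and $v_i$ are both non-increasing in $i$. All terms decay at least exponentially as $|x|\to\infty$, uniformly in $\sigma$. Integrating in $x$ shows that $\int\sqrt F\,dx$ is non-decreasing in $\sigma$. ∎

### A.3 Proof of Theorem 5.1

Since $\mathcal E_{\rm Adam}\le\mathcal E_{\rm SGD}$, it suffices to prove the upper bounds with SGD as the reference.

**Part (b), exact powers.** The tuned loss of SGD is at most its loss averaged over the schedules (6). Theorem 5.2 therefore gives $\mathcal E_1\le p^{-1}\mathcal E_p$. Letting $D\to\infty$ yields

$$
\ell[\lambda]^2\le p^{-1}\ell[\lambda^p]^2\qquad\text{for every positive vector }\lambda. \tag{9}
$$

**Part (a).** By the left inequality in (4), $h_i^{1/p}/\lambda_i$ is non-increasing in $i$. Applying Lemma 5.3, then (9), then $w_i\ge1$, we obtain

$$
\ell_{\rm SGD}^2=\ell[\lambda]^2\ \le\ \ell[h^{1/p}]^2\ \le\ p^{-1}\ell[h]^2\ \le\ p^{-1}\ell_o^2 .
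$$

For SOAP and Shampoo, $w_i=1$, and both $h_i$ and $\lambda_i/h_i$ are non-increasing. Lemma 5.3 then gives $\ell_o\le\ell_{\rm SGD}$. Lemma 4.2 converts both inequalities into the stated bounds on $\rho_D$.

**Part (b), general rates.** By (4), the map $\lambda_i\mapsto h_i$ extends to a bijection $h$ of $(0,\infty)$ whose log–log graph is piecewise linear with slopes in $[p,1]$. Define a time change by $h(1/\tilde t)=1/t$. Then $d\log\tilde t\le p^{-1}d\log t$.

Put $u=\lambda_i\tilde t$. The number $h_it=h(\lambda_i)/h(1/\tilde t)$ lies between $u$ and $u^p$, and hence between $u$ and $1$. The function $\varphi$ increases on $(0,1]$ and decreases on $[1,\infty)$, so $\varphi(u)\le\varphi(h_it)$. It follows that

$$
\ell_{\rm SGD}(\tilde T)\le p^{-1}\ell_o(T).
$$

Also $h_it-u\le\max\{0,u^p-u\}\le1-p\le\log(1/p)$, which gives

$$
e^{-2\lambda_i\tilde T}\le p^{-2}e^{-2h_iT}.
$$

Inserting both bounds into (5) proves the claim.

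**Part (c).** Take a one-sided layer in which $C_{\rm in}$ has eigenvalues $e^{-i/M}$ for $1\le i\le M^2$. For one row and the exact power $p$,

$$
\ell=\int\sqrt{F(x)}\,dx,\qquad F(x)=\sum_{i\le M^2}\varphi(e^{x-pi/M}).
$$

We have $\varphi(e^y)\le Ce^{-2|y|}$ and $\int\varphi(e^y)dy=1/4$. Hence $F(x)\le C_pM\,e^{-2\operatorname{dist}(x,[0,pM])}$. By Riemann sums, $F(Mv)/M\to1/(4p)$ for each $v\in(0,p)$. Dominated convergence gives

$$
\ell^2\sim pM^3/4\qquad(M\to\infty).
$$

So the ratio of $\ell^2$ between SGD and the exact power $p$ tends to $1/p$. The number of rows multiplies both values by $n$ and does not affect the ratio.

For fixed $M$, the actual optimizers come arbitrarily close to this ratio. For SOAP and Shampoo, multiply $C_{\rm in}$ by a large constant. This makes $\epsilon$ negligible in the rates computed in A.6, and $\ell[h]$ is continuous and scale invariant. For Muon, let $n\to\infty$ and use Proposition 4.1(2).

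Finally, every real symmetric matrix is orthogonally similar to one with constant diagonal. Choosing $C_{\rm in}$ in this form gives $\mathcal E_{\rm Adam}=\mathcal E_{\rm SGD}$ and leaves the other optimizers' rates unchanged. ∎

### A.4 Proof of Theorem 6.1

**Infinite width.** Put $r=pa>1/2$ and write $2T=\nu^r$. By (5),

$$
2(L_o-E)=\inf_{\nu\ge0}\Big[\mathcal B_N(\nu)+\frac{\ell_N(\nu)^2}{D}\Big],
$$

where

$$
\mathcal B_N(\nu)=\sum_{i\le N}s_ie^{-(\nu/i)^r}+\sum_{i>N}s_i,\qquad \ell_N(\nu)=\frac r2\int_0^\nu\Big(\sum_{i\le N}(y/i)^{2r}e^{-(y/i)^r}\Big)^{1/2}\frac{dy}y .
$$

For $N=\infty$, the sums are Riemann sums of integrable unimodal functions. As $\nu,y\to\infty$,

$$
\mathcal B_\infty(\nu)\sim\frac{\Gamma(1+\alpha/r)}{\alpha}\,\nu^{-\alpha},\qquad \sum_i(y/i)^{2r}e^{-(y/i)^r}\sim\frac{\Gamma(2-1/r)}{r}\,y .
$$

Thus $\ell_\infty(\nu)^2\sim r\,\Gamma(2-1/r)\,\nu$. Near-minimizers have $\nu\asymp\nu_D:=D^{1/(1+\alpha)}$. Minimizing the two leading terms shows that the infimum is asymptotic to

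$$
\frac{1+\alpha}{\alpha}\Big(\frac{\chi(r)}{D}\Big)^\beta=2B(\rho_DD)^{-\beta}.
$$

**Finite width.** We have $\ell_N\le\ell_\infty$ and $\sum_{i>N}s_i\sim2AN^{-\alpha}$. Moreover,

$$
\max\Big\{\mathcal B_\infty,\ \sum_{i>N}s_i\Big\}\le\mathcal B_N\le\mathcal B_\infty+\sum_{i>N}s_i .
$$

These facts give the upper limit. They also show that the ratio tends to one if $N/\nu_D\to0$, and that it is bounded below if $N/\nu_D$ is bounded.

Suppose now that $N/\nu_D\to\infty$, and fix a large constant $R$. Uniformly for $\nu\le R\nu_D$,

$$
\ell_\infty(\nu)-\ell_N(\nu)\le\frac{\nu^r}{2}\Big(\sum_{i>N}i^{-2r}\Big)^{1/2}\le C\sqrt\nu\,(\nu/N)^{r-1/2}=o(\sqrt{\nu_D}).
$$

For $\nu>R\nu_D$, monotonicity of $\ell_N$ shows that the variance alone exceeds the infinite-width optimum. Hence the ratio again tends to one. Passing to subsequences gives the positive lower limit in general. The claim for Muon follows from Proposition 4.1(2).

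**The bound $\rho_D<e$.** Let $p=1/2$ and $x=1/a\in(0,1)$. The duplication formula for $\Gamma$ gives

$$
\rho_D=2(1-x)\,4^x\,\frac{\Gamma(3/2)}{\Gamma(3/2-x)}\left(\frac{\Gamma(1+\alpha x)}{\Gamma(1+2\alpha x)}\right)^{1/\alpha}.
$$

The function $\psi=(\log\Gamma)'$ is strictly increasing. So the last two factors are less than $e^{x\psi(3/2)}$ and $e^{-x\psi(1)}$, respectively. Since $\psi(3/2)-\psi(1)=2-2\log2$, we obtain $\rho_D<2(1-x)e^{2x}\le e$. ∎

### A.5 Proof of Proposition 4.1: the small-batch limit

Fix the problem and the schedule, and write $\eta_k=\eta(kb)$ and $\bar c=\sum_jc_j$. In this section $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. Constants do not depend on $K$, and $o(1)$ terms are uniform in the step indices. We use Burkholder's inequality in the form $\|\sum X_k\|_4\le C(\sum\|X_k\|_4^2)^{1/2}$, valid for martingale differences.

Extend $\xi_k$ to all $k\in\mathbb Z$, with natural filtration $\mathcal F_k$. Put

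$$
z_k=\sum_{j\ge0}c_j\xi_{k-j}\sim\mathcal N(0,H),\qquad y_k=m_k-z_k .
$$

Then $y_k$ is $\mathcal F_{k-1}$-measurable, and

$$
\|y_k\|_r\le C\sqrt b\,\max_{j\le k}\|\delta_j\|_r+Cq^k. \tag{10}
$$

**Step 1: Decomposition.** We write $U_k=\zeta_k+J_ky_k+e_k$, where $\zeta_k$ is stationary and centered and $J_k$ is uniformly bounded.

*Preconditioned methods.* Here $U_k=P_km_k$, with $P_k$ adapted and bounded. Define the limiting preconditioner $P$ as follows:

- $H^{p-1}$ for an exact power;
- $(\operatorname{diag}H+\epsilon)^{-1/2}$ for Adam;
- $(H+\epsilon)^{-1/2}$ for SOAP;
- $X\mapsto(\operatorname{tr}(C_{\rm in})C_{\rm out}+\epsilon)^{-1/4}X(\operatorname{tr}(C_{\rm out})C_{\rm in}+\epsilon)^{-1/4}$ for Shampoo.

Set $\zeta_k=Pz_k$, $J_k=P_k$, $J=P$ and $e_k=(P_k-P)z_k$.

*Norm descent.* The map $\phi=\nabla\|\cdot\|$ is bounded, odd and continuous almost everywhere. Its Gaussian smoothing $\bar\phi(x)=\mathbb E\phi(x+c_0\xi_0)$ has bounded first and second derivatives. With $z_k'=z_k-c_0\xi_k$, set

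$$
\zeta_k=\phi(z_k),\qquad J_k=\int_0^1\nabla\bar\phi(z_k'+ty_k)\,dt,\qquad J=\mathbb E\nabla\bar\phi(z'_0)=\mathbb E[\phi(z_0)z_0^\top]H^{-1}.
$$

The last identity follows by differentiating the Gaussian density, with matrices viewed as vectors. Now $e_k$ is $\phi(z_k+y_k)-\phi(z_k)$ minus its conditional mean given $\mathcal F_{k-1}$. It is therefore a bounded martingale difference.

**Step 2: Moment bounds.** In both cases $\mathbb E[\zeta_k\mid\mathcal F_{k-1}]$ is a Lipschitz function of $\sum_{j\ge1}c_j\xi_{k-j}$. Hence

$$
\big\|\mathbb E[\zeta_k\mid\mathcal F_{k-l}]-\mathbb E[\zeta_k\mid\mathcal F_{k-l-1}]\big\|_4\le Cq^l .
$$

These differences sum over $l\ge0$ to $\zeta_k$, so the autocovariances of $\zeta$ are summable. Applying Burkholder's inequality for each $l$ gives, for every interval $I$ of steps,

$$
\Big\|\sqrt b\sum_{k\in I}\eta_k\zeta_k\Big\|_4\le C\sqrt{b|I|}. \tag{11}
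$$

Let $\Delta_K=\max_I\|\sqrt b\sum_{k\in I}\eta_ke_k\|_4$. For norm descent, Burkholder's inequality gives

$$
\Delta_K\le C\Big(b\sum_k\|e_k\|_4^2\Big)^{1/2}. \tag{12}
$$

For preconditioned methods, (2) and (10) give

$$
\|\delta_{k+1}\|_r\le(1+Cb)\max_{j\le k}\|\delta_j\|_r+C\sqrt b .
$$

So $\|\delta_k\|_r\le C_r\sqrt K$, and all moments of $g_k$ are bounded. The newest term of a running average has weight at most $C/k$, and damped inverse roots are Lipschitz. Thus $\|P_k-P_{k-1}\|_8\le C/k$, except at the $o(\sqrt K)$ basis refreshes of SOAP. Setting $P_k=P$ for $k\le0$, we get

$$
\sum_k\|P_k-P_{k-1}\|_8=o(\sqrt K).
$$

Now expand

$$
e_k=\sum_{l\ge0}c_l\big[(P_{k-l-1}-P)\xi_{k-l}+(P_k-P_{k-l-1})\xi_{k-l}\big].
$$

For each $l$, the first terms are martingale differences in $k$. By Hölder's inequality, the second terms contribute at most $C\sqrt b\sum_lc_l(l+1)\cdot o(\sqrt K)=o(1)$. Therefore

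$$
\Delta_K\le C\Big(b\sum_k\|P_k-P\|_4^2\Big)^{1/2}+o(1). \tag{13}
$$

In both cases $\Delta_K=O(1)$. Summing (2) and using (10), (11) and Gronwall's inequality gives $\max_k\|\delta_k\|_4\le C$.

**Step 3: The remainder vanishes.** We now know that $g_k-\xi_k\to0$ and $y_k\to0$ in $L^4$, uniformly over $k\ge tK$ for each fixed $t>0$. For norm descent, almost-everywhere continuity of $\phi$ gives $\|e_k\|_4\to0$ on this range.

For preconditioned methods, the averaging weights are $O(1/k)$. By the law of large numbers, on the same range,

$$
[g^2]_k\to\operatorname{diag}H,\qquad [gg^\top]_k\to\operatorname{tr}(C_{\rm in})C_{\rm out},\qquad [g^\top g]_k\to\operatorname{tr}(C_{\rm out})C_{\rm in}
$$

in probability. This gives $P_k\to P$ for Adam and Shampoo.

For SOAP, the bases approach the compact set of sorted eigenbases of $C_{\rm out}$ and $C_{\rm in}$. In every such pair of bases, the variance of coordinate $(i,j)$ of $\xi$ is the product of the $i$-th and $j$-th eigenvalues of the two factors. The bases are predictable, so the martingale law of large numbers shows that SOAP's second moments converge to these products. For every such pair of bases, the resulting operator is $(H+\epsilon)^{-1/2}$. So $P_k\to P$ here too, even with repeated eigenvalues.

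By boundedness, (12) and (13) now give $\Delta_K\to0$.

**Step 4: Averaging the drift.** By (10), (11) and Step 3,

$$
\|\delta_k-\delta_j\|_4\le C\sqrt{b|k-j|}+o(1). \tag{14}
$$

Consequently $\|y_k-\sqrt b\,\bar cH\delta_k\|_4\le o(\sqrt b)+Cq^k$. The accumulated drift is therefore $b\bar c\sum_{j\le k}\eta_jJ_jH\delta_j$, up to $o(1)$ in $L^2$.

We may replace $J_j$ by $J$ in this sum. For preconditioned methods this follows from Step 3. For norm descent, $|J_j-\nabla\bar\phi(z_j')|\le C|y_j|$, and $\nabla\bar\phi(z'_j)$ is bounded, stationary and ergodic with mean $J$. Split the sum into blocks of $\lceil\sqrt K\rceil$ steps, and freeze $\eta_j\delta_j$ on each block using (14). The block averages of $\nabla\bar\phi(z_j')-J$ tend to zero in $L^4$. By Hölder's inequality, the total error is $o(1)$ in $L^2$.

Put $\mathsf M=\bar cJH$. By Gronwall's inequality, $\delta_k$ is within $o(1)$ in $L^2$ of the solution of

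$$
\tilde\delta_{k+1}=(I-b\eta_k\mathsf M)\tilde\delta_k-\sqrt b\,\eta_k\zeta_k,\qquad\tilde\delta_1=\delta_1 .
$$

We unroll this recursion and use the summability of the autocovariances. The final mean and covariance converge to

$$
e^{-\tau(0)\mathsf M}\delta_1\quad\text{and}\quad\int_0^D\eta(t)^2e^{-\tau(t)\mathsf M}\,Q\,e^{-\tau(t)\mathsf M^\top}dt,\qquad Q=\sum_{j\in\mathbb Z}\mathbb E[\zeta_0\zeta_j^\top]. \tag{15}
$$

If $\mathsf M$ is diagonal in an eigenbasis of $H$, this is (3), with $h_i=\mathsf M_{ii}$ and $w_i=\lambda_iQ_{ii}/h_i^2$.

### A.6 Proof of Proposition 4.1: the rates

**Preconditioned methods.** Here $\mathsf M=\bar cPH$ and $Q=\bar c^2PHP$. So $w_i=1$ whenever $P$ commutes with $H$. Up to constants, the rates are:

- $h=\lambda(\lambda+\epsilon)^{-1/2}$ for SOAP;
- $h=\lambda(n\lambda+\epsilon)^{-1/4}$ for Shampoo on a one-sided layer;
- $h=\lambda^{3/4}$ for Shampoo on any layer as $\epsilon\downarrow0$.

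Their log–log slopes lie in $[1/2,1]$ for SOAP and in $[3/4,1]$ for Shampoo. This proves (4).

For Adam, $\sqrt\epsilon P\to I$ as $\epsilon\to\infty$. With the schedule $\sqrt\epsilon\,\eta$, the limits (15) therefore converge to those of SGD with schedule $\eta$. If $H$ has constant diagonal, then $P$ is a scalar for every $\epsilon$. This proves claim 1.

**Norm descent.** By orthogonal equivariance we may take $C_{\rm in}=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. From now on $i$ indexes columns. Write $z_0=Z\operatorname{diag}(x)$, where $Z$ is a standard Gaussian matrix and $x_i=\sqrt{\lambda_i}$. Define

$$
f(x)=\mathbb E\|Z\operatorname{diag}(x)\|,\qquad \kappa_i=\partial_if(x)=\mathbb E\langle\phi(z_0)_{\cdot i},Z_{\cdot i}\rangle .
$$

As a function of $x_i$, $f$ is even, convex and unbounded. It is analytic for $x_i>0$, because the Gaussian density is. If $\kappa_i$ were zero, $f$ would be constant on $(0,x_i)$ and hence on $(0,\infty)$. So $\kappa_i>0$.

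Row and column sign flips show that $\mathbb E[\phi(z_0)_{ri}Z_{r'i'}]=0$ unless $(r,i)=(r',i')$. Row permutations show that the remaining entries equal $\kappa_i/n$. Thus $\mathsf M$ is diagonal, and every coordinate in column $i$ has rate

$$
h_i=\bar c\,\kappa_i\sqrt{\lambda_i}/n .
$$

The function $f$ is convex and symmetric in its arguments. Apply monotonicity of $\nabla f$ to $x$ and to the vector with $x_i$ and $x_j$ exchanged. This gives $(\kappa_i-\kappa_j)(x_i-x_j)\ge0$, and symmetry gives $\kappa_i=\kappa_j$ when $x_i=x_j$. This is the left inequality in (4), with $p=1/2$.

For the noise, note that $z_0$ and $z_j$ have correlation $\varrho_j=\sum_lc_lc_{l+|j|}\in[0,1]$, and that $\sum_{j\in\mathbb Z}\varrho_j=\bar c^2$. The Hermite expansion gives

$$
\mathbb E[\phi(z_0)_{ri}\,\phi(z_j)_{ri}]=\sum_{l\ge1}a_l\varrho_j^l,
$$

where $a_l\ge0$, $a_1=\kappa_i^2/n^2$ and $\sum_la_l=\mathbb E\phi(z_0)_{ri}^2$. Summing over $j$ and using $0\le\varrho_j^l\le\varrho_j$, we obtain

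$$
1\le w_i\le n^2\,\mathbb E\phi(z_0)_{ri}^2/\kappa_i^2 . \tag{16}
$$

**Muon.** For the nuclear norm, $f(\sqrt\lambda)=\mathbb E\operatorname{tr}(Z\operatorname{diag}(\lambda)Z^\top)^{1/2}$ is concave and symmetric in $\lambda$. The same exchange argument gives $\kappa_i/\sqrt{\lambda_i}\le\kappa_j/\sqrt{\lambda_j}$ when $\lambda_i\ge\lambda_j$. This is the right inequality in (4).

It remains to prove claim 2, so let $n>N$. The polar factor has unit columns. Hence $\kappa_i\le\sqrt n$ and $\mathbb E\phi(z_0)_{ri}^2=1/n$.

For a lower bound on $\kappa_i$, form a matrix with orthonormal columns as follows. Outside column $i$, use the polar factor of the other $N-1$ columns of $z_0$. In column $i$, use the unit vector along the component of $Z_{\cdot i}$ orthogonal to those columns. Pairing this matrix with $z_0$ gives

$$
f(x)\ge f(x)|_{x_i=0}+x_i\,\mathbb E|Y|,\qquad Y\sim\mathcal N(0,I_{n-N+1}).
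$$

The Gaussian Poincaré inequality gives $\operatorname{Var}|Y|\le1$, so $\mathbb E|Y|\ge\sqrt{n-N}$. By convexity of $f$, $\kappa_i\ge\sqrt{n-N}$.

Rescale the rates to $h_i=\kappa_i\sqrt{\lambda_i/n}$. With (16) and $\mu=1-N/n$, these bounds give

$$
\sqrt{\mu\lambda_i}\le h_i\le\sqrt{\lambda_i},\qquad \mu\lambda_i\le w_ih_i^2\le\lambda_i .
$$

So the bias of Muon at $T$ lies between the biases of whitening at $T$ and at $\sqrt\mu\,T$, and

$$
\sqrt\mu\,\ell_{1/2}(T)\le\ell_{\rm Muon}(T)\le\mu^{-1/2}\,\ell_{1/2}(\sqrt\mu\,T).
$$

Formula (5) uses only (3), which is already established. Inserting these bounds into it proves claim 2. ∎
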